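# The Delay of Adaptive Gaussian Process Change Point Detection Is a Least Favorable Prior

Claude

*Autonomous unpublished manuscript*

## Abstract

ADAGA detects change points by comparing a Gaussian process fitted to a growing window with a second one fitted to its last $s$ points, through a product-of-experts test. We ask when this test fires, and how the answer changes if the series is played backwards. We show that, for long windows and large $s$, the delay is $a^*s+o(s)$. Here $a^*$ is the least favorable prior weight of the new regime when one predictor must serve both regimes. The forward and backward delays therefore add up to $s$. A change detected in this way is reported exactly twice. A single spectral integral decides which changes are missed, and all of them raise the entropy rate. For a shift in the mean, the delay is proportional to the length of the preceding history. The proofs treat both experts as refitted at every step, and need no identifiability of the hyperparameters.

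## 1. Introduction

An online detector of change points (CPs) is judged by which changes it finds and how long it takes to find them. Gaussian processes (GPs) are attractive for this task because they model temporal correlation (Saatçi et al., 2010). Test-based GP detectors come with error bounds for changes in the mean (Keshavarz et al., 2018) and in the covariance (Han et al., 2019). Recently, Isupova et al. (2026) computed the level and power of a sliding $\chi^2$ test with known pre-change hyperparameters.

ADAGA (Caldarelli et al., 2022) refits two GPs at every step. Its alternative hypothesis is the product of their marginal likelihoods. After an alarm, it places the CP $s$ points in the past, where $s$ is the size of the subwindow. Its authors argue informally, and observe with $s=15$, that the delay is about $s$. To our knowledge, nothing has been proved about the delay or the output of this algorithm.

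Comparing a long-term with a short-term model goes back at least to Basseville & Benveniste (1983). André-Obrecht (1988) ran their divergence test backwards in time to recover missed boundaries, and Ho & Tobar (2023) observed a dependence on the direction of a variance change in another GP detector. The closest theory is that of Kirch & Reckruehm (2022) for moving-sum Wald and score statistics, which includes estimators computed on windows that straddle a CP. Their statistics are norms, so their signal is nonnegative.

The product-of-experts statistic behaves differently. A change can first push it *away* from the threshold, and it then crosses zero at a point that we identify. That point is described by the duality between maximum entropy and minimax prediction (Grünwald & Dawid, 2004). The duality is classical, but we know of no earlier result in which it determines a detection delay.

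**Contributions** Specifically, we

- determine ADAGA's delay to first order, and deduce a conservation law under time reversal;
- show that a detected covariance change produces exactly two cuts, and locate both;
- characterize the covariance changes that are missed, and find the order of the delay for mean shifts;
- show that a two-sided variant reports a generic change once, with delay $o(s)$.

## 2. Background: Stationary GPs and ADAGA

**Spectral Densities** Observations are taken at times $1,\dots,N$. For a real even function $h(\omega)=\sum_{j\in\mathbb Z}h_je^{ij\omega}$, we write

$$\langle h\rangle=\frac1{2\pi}\int_{-\pi}^{\pi}h,\qquad \|h\|_2=\langle h^2\rangle^{1/2},\qquad \|h\|_*=\sum_j(1+|j|)|h_j|.$$

The matrix $T_n(h)=(h_{i-j})_{i,j\le n}$ is the covariance of $n$ observations of a stationary GP with spectral density $h$. Observation noise is included in $h$.

**Assumption 2.1.** The model family is $\mathcal F=\{c\psi_\theta:c>0,\ \theta\in\Theta\}$, where $\Theta\subset\mathbb R^p$ is compact and, for some $M$,

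$$\psi_\theta\ge 1/M,\qquad \|\psi_\theta\|_*\le M,\qquad \|\psi_\theta-\psi_{\theta'}\|_\infty\le M|\theta-\theta'|.$$

This covers noisy RBF and Matérn kernels, and rational quadratic kernels with shape parameter above one. The overall amplitude is free, and the other hyperparameters range over a compact set. Linear and periodic kernels are not covered.

**The Algorithm** We consider ADAGA with batch size one and exact GPs. Whenever the current window $W$ holds at least $2s$ points, the algorithm subtracts their mean. It then maximizes the marginal likelihood over $\mathcal F$, once on $W$ and once on the subwindow $S$ of the last $s$ points. We call the global maximizers $\hat\phi_W$ and $\hat\phi_S$, with ties broken arbitrarily. The algorithm also rescales the observations, which has no effect because the amplitude is free. Lengthscales are measured in sampling steps.

For a level $\delta$, let $L=\ln(1/\delta)$ and

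$$V_0=T_s(\hat\phi_W),\quad V_{new}=T_s(\hat\phi_S),\quad V_1=(V_0^{-1}+V_{new}^{-1})^{-1},\quad A_i=V_iV_{new}^{-1},$$

$$\mathcal C(A)=\max\Big\{\sqrt{8L\operatorname{Tr}A^2},\ 8L\lambda_{\max}(A)\Big\}.$$

Let $x_S$ be the centered data in $S$. An alarm is raised when

$$-x_S^TV_{new}^{-1}x_S\ \ge\ \mathcal T_I:=-\operatorname{Tr}A_0+\mathcal C(A_0)\quad\text{and}\quad \mathcal T_I\le\mathcal T_{II}:=-\operatorname{Tr}A_1-\mathcal C(A_1).\tag{1}$$

The series is then cut just before $S$, and $S$ becomes the new window.

## 3. When the Test Fires

This section states our results. The proofs are in Appendices A to E.

### 3.1. Problem Setup

The observations are jointly Gaussian. Up to time $\tau$, they are stationary with spectral density $f\in\mathcal F$. After time $\tau$, they are stationary with spectral density $g\in\mathcal F$, and their mean is larger by $\Delta$. The dependence between the two parts is arbitrary. The *delay* $D$ is the time of the first alarm minus $\tau$, with $D=\infty$ if there is none.

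We fix $\mathcal F,f,g,\Delta$ and let $s\to\infty$, with

$$2s\le\tau\le N-2s,\qquad \ln N=o(L),\qquad L=o(s).\tag{2}$$

For example, one may take $N=s^3$ and $\delta=e^{-\sqrt s}$. All conclusions about alarms hold with probability tending to one.

Write $f_a=(1-a)f+ag$. For covariance changes, we need just one of the following conditions.

**(A) Long history.** $\tau/s\to\infty$.

**(B) Matched mixtures.** For every $a\in[0,1]$ there is $\chi_a\in\mathcal F$ such that $\langle f_a/\phi\rangle=\langle\chi_a/\phi\rangle$ for all $\phi\in\mathcal F$.

Condition (A) allows any family. Condition (B) allows any history. It holds whenever all $f_a$ lie in $\mathcal F$, as when the noise and signal variances change and the unknown lengthscale does not. Section 4 gives another instance.

### 3.2. The Delay

**Definition 3.1.** For $a\in[0,1]$, let

$$\ell_a(\phi)=\langle\ln\phi+f_a/\phi\rangle,\qquad H(a)=\min_{\phi\in\mathcal F}\ell_a(\phi).$$

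The function $H$ is concave and continuous. We denote its set of maximizers by $[a_-,a_+]$, and write $a^*$ when $a_-=a_+$. We also set

$$\alpha=\langle f/g\rangle,\qquad\beta=\langle g/f\rangle.$$

On a process with spectral density $h$, the one-step predictor of model $\phi$ has mean squared error $\operatorname{err}(h,\phi)=e^{\langle\ln\phi\rangle}\langle h/\phi\rangle$. Minimizing $\ell_a$ over the amplitude gives

$$e^{H(a)-1}=\min_{\phi\in\mathcal F}\big[(1-a)\operatorname{err}(f,\phi)+a\operatorname{err}(g,\phi)\big].\tag{3}$$

Thus $a^*$ is the *least favorable prior* for a forecaster who does not know which regime is in force. The maximizer is generically unique: if $g$ is replaced by $cg$, then $a_-=a_+$ for all but countably many $c>0$ (Lemma C.1).

**Theorem 3.2 (Delay).** *Let $\Delta=0$, and assume (A) or (B).*

1. *If $\alpha>1$, then $a_+<1$, $D>0$, and*
$$a_--o(1)\le D/s\le a_++o(1).$$
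*Moreover, $a_->0$ if $\beta>1$, and $a_+=0$ if $\beta<1$.*
2. *If $\alpha<1$, then $a^*=1$ and the change is missed. Under (A), $D>\kappa\tau$ for a constant $\kappa>0$. Under (B), there is no alarm at all.*

The threshold does not enter the first-order delay. The criterion $\alpha>1$ does not even depend on the kernel family, as long as the family contains $f$ and $g$.

The mechanism is as follows. The test compares the loss of the new expert on the subwindow with its expected loss under the old model. When the subwindow mixes two regimes, the difference is positive precisely when the new expert predicts the old regime worse than the new one. The two prediction errors balance at the least favorable prior.

### 3.3. Time Reversal and Repeated Alarms

Reversing time exchanges $f$ with $g$ and $\alpha$ with $\beta$, and it replaces $H(a)$ by $H(1-a)$. Also, $\alpha+\beta>2$ whenever $f\ne g$. Theorem 3.2 therefore has the following consequence.

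**Corollary 3.3 (Conservation of delay).** *Let $\Delta=0$ and $f\ne g$, and assume (A) or (B) for both the series and its reversal. Let $D'$ be the delay on the reversed series. Then $\min\{D,D'\}<s$. If $\alpha\neq1$, $\beta\ne1$ and $a_-=a_+$, then*

$$\min\{D,s\}+\min\{D',s\}=s+o(s).$$

We can also describe the whole output.

**Theorem 3.4 (Two cuts).** *In case 1 of Theorem 3.2, there are exactly two alarms, at times $\tau+D$ and $\tau+D+s$. In particular, if $a_-=a_+$, the cuts are at*

$$\tau-(1-a^*)s+o(s)\qquad\text{and}\qquad\tau+a^*s+o(s).$$

To first order, ADAGA therefore cuts out the block of $s$ consecutive points that a stationary GP fits worst. When $\alpha,\beta>1$, the forward and backward runs cut out the same block, even if their delays differ.

### 3.4. Missed Changes

Up to an additive constant, the entropy rate of a GP with spectral density $h$ is $\frac12\langle\ln h\rangle$.

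**Proposition 3.5.** *Let $f\ne g$.*

1. *If $\alpha\le1$, the change strictly raises the entropy rate.*
2. *If $g\ge f$ pointwise, then $\alpha<1$.*
3. *Consider the RBF kernel with positive signal variance. If neither the noise variance nor the signal variance decreases, and the lengthscale does not increase, then $\alpha<1$.*

By part 1, no cycle of regimes consists only of changes with $\alpha<1$. Mean shifts are eventually found, but on a different time scale.

**Theorem 3.6 (Mean shifts).** *Let $f=g$, $\Delta\ne0$, $\tau\ge s^{3/2}$ and $N\ge3\tau$. There is a constant $\kappa>0$ such that*

$$\kappa\tau<D\le(1+o(1))\tau.$$

### 3.5. Extensions

**Unrestricted Lengthscales** For covariance changes, standard kernels need no bound on the lengthscale. Let $K$ be the RBF kernel or a Matérn kernel of order $1/2$, $3/2$ or $5/2$, and put $k_l(\omega)=\sum_jK(j/l)e^{ij\omega}$.

**Proposition 3.7.** *Theorems 3.2 and 3.4 and Corollary 3.3 hold for the family*

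$$\{c(1+rk_l):c>0,\ 0\le r\le R,\ 0<l<\infty\},$$

*provided that $f$ and $g$ both have $r>0$.*

**A Two-Sided Test** Consider the variant that raises an alarm when $|\operatorname{Tr}A_0-s|\ge\mathcal C(A_0)$, cuts at the time of the alarm, and empties the window. It uses only quantities that ADAGA already computes.

**Proposition 3.8.** *Suppose that $d_0:=\beta-1+\Delta^2/f(0)\ne0$. Assume (A) if $\Delta=0$, and $\tau\ge s^{3/2}$ otherwise. The variant raises exactly one alarm, and*

$$D=(1+o(1))\frac{\sqrt{8Ls}}{|d_0|}.$$

The quantity $d_0$ is also the drift of the sliding $\chi^2$ statistic used by Isupova et al. (2026). We do not claim that the variant is optimal. With a known pre-change law and independent data, CUSUM-type procedures attain delays of order $L$ (Xie et al., 2022).

## 4. Examples

**An Exactly Solvable Family** Take the exponential kernel, with covariances $v\theta^{|j|}$, $v>0$ and $\theta\in[0,0.9]$. Each $1/\phi$ is a trigonometric polynomial of degree one. Hence (B) holds, with $\chi_a$ the model that matches the variance and lag-one covariance of $f_a$.

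Let $f$ be unit white noise, and let $g$ have variance $v$ and $\theta=3/4$. Then $\alpha=25/(7v)$, $\beta=v$, and

$$e^{H(a)-1}=1-a+av-\frac{(3av/4)^2}{1-a+av}.$$

Maximizing this expression gives Table 1.

*Table 1. Limiting delays as fractions of $s$, computed from Theorem 3.2.*

| $v$ | $\alpha$ | Forward | Backward |
|---|---|---|---|
| 1/2 | 50/7 | 0 | never |
| 20/11 | 55/28 | 11/36 | 25/36 |
| 5/2 | 10/7 | 4/9 | 5/9 |
| 13/4 | 100/91 | 32/45 | 13/45 |
| 4 | 25/28 | never | 0 |

**The Original Benchmarks** We have run no simulations. The synthetic experiments of Caldarelli et al. (2022) use $s=15$, $\delta=0.6$, sinusoidal signals and approximate GPs, so they lie outside our assumptions.

One of their results is nevertheless suggestive. Their variance series contains one increase and one decrease. The inducing-point variants score $0.8\pm0$ on it in their Table 11, which under their scoring convention means that exactly one change is found in every run. Proposition 3.5 points to the increase as the missed one. On the other hand, these runs show no second cut, their Fourier-feature variant scores higher, and their mean shifts, which follow short histories, are found promptly.

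## 5. Conclusion

We have shown that ADAGA's delay is governed by a two-point minimax prediction problem. This yields a conservation law under time reversal, the positions of the cuts, and a criterion for missed changes. The results are asymptotic and concern exact, globally optimized GPs. We have not treated the boundary case $\alpha=1$, short histories without (B), or mean shifts with unrestricted lengthscales.

## References

André-Obrecht, R. A new statistical approach for the automatic segmentation of continuous speech signals. *IEEE Transactions on Acoustics, Speech, and Signal Processing*, 36(1):29–40, 1988.

Basseville, M. and Benveniste, A. Sequential detection of abrupt changes in spectral characteristics of digital signals. *IEEE Transactions on Information Theory*, 29(5):709–724, 1983.

Caldarelli, E., Wenk, P., Bauer, S., and Krause, A. Adaptive Gaussian process change point detection. In *ICML*, PMLR 162, 2022.

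Gray, R. M. Toeplitz and circulant matrices: A review. *Foundations and Trends in Communications and Information Theory*, 2(3):155–239, 2006.

Grünwald, P. D. and Dawid, A. P. Game theory, maximum entropy, minimum discrepancy and robust Bayesian decision theory. *Annals of Statistics*, 32(4):1367–1433, 2004.

Han, J., Lee, K., Tong, A., and Choi, J. Confirmatory Bayesian online change point detection in the covariance structure of Gaussian processes. In *IJCAI*, 2019.

Ho, J.-H. and Tobar, F. Greedy online change point detection. arXiv:2308.07012, 2023.

Isupova, O., Kuzin, D., Gustafsson, F., and Mihaylova, L. Time series change point detection with Gaussian processes. arXiv:2611.13295, 2026.

Keshavarz, H., Scott, C., and Nguyen, X. Optimal change point detection in Gaussian processes. *Journal of Statistical Planning and Inference*, 193:151–178, 2018.

Kirch, C. and Reckruehm, K. Data segmentation for time series based on a general moving sum approach. arXiv:2207.07396, 2022.

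Rudelson, M. and Vershynin, R. Hanson–Wright inequality and sub-Gaussian concentration. *Electronic Communications in Probability*, 18(82):1–9, 2013.

Saatçi, Y., Turner, R. D., and Rasmussen, C. E. Gaussian process change point models. In *ICML*, 2010.

Whittle, P. Estimation and information in stationary time series. *Arkiv för Matematik*, 2:423–434, 1953.

Xie, L., Moustakides, G. V., and Xie, Y. Window-limited CUSUM for sequential change detection. arXiv:2206.06777, 2022.

## A. Standard Tools

For matrices, $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_1$ are the operator, Frobenius and nuclear norms. Positive constants $C,c_1$, and those implicit in $O(\cdot)$, depend only on $\mathcal F,f,g,\Delta$. All error terms are uniform over windows, and $s$ is taken sufficiently large.

**Lemma A.1.** *Let $x\sim\mathcal N(\mu,\Gamma)$ and let $Q$ be symmetric. For an absolute constant $C$, with probability at least $1-4e^{-z}$,*

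$$|x^TQx-\mathbb E\,x^TQx|\le C\|\Gamma\|\big(\|Q\|_F\sqrt z+\|Q\|z\big)+C\sqrt{z\|\Gamma\|}\,\|Q\|\,\|\mu\|.$$

This is the Hanson–Wright inequality (Rudelson & Vershynin, 2013), combined with the Gaussian tail bound for $2\mu^TQ(x-\mu)$. The next lemma is a quantitative form of the usual circulant approximation (Whittle, 1953; Gray, 2006).

**Lemma A.2.** *Uniformly over $n$, and over $\phi,\chi$ that are bounded away from zero and bounded in $\|\cdot\|_*$,*

$$\ln\det T_n(\phi)=n\langle\ln\phi\rangle+O(1),\qquad \operatorname{Tr}\big[(T_n(\phi)T_n(\chi)^{-1})^m\big]=n\langle(\phi/\chi)^m\rangle+O(1)\quad(m=1,2).$$

*Proof.* Let $\Pi$ be the cyclic shift and $C_n(\phi)=\sum_j\phi_j\Pi^j$. This matrix is diagonal in the Fourier basis, with eigenvalues $\phi(2\pi i/n)$, $i=1,\dots,n$. The matrix $\Pi^j$ differs from the non-cyclic shift by $j$ in at most $|j|$ entries. Hence $\|T_n(\phi)-C_n(\phi)\|_1\le\|\phi\|_*$.

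Both matrices have spectrum in $[\min\phi,\max\phi]$. Their inverses therefore also differ by $O(1)$ in nuclear norm. Differentiating $\ln\det$ along the segment between the two matrices shows that their log-determinants differ by $O(1)$.

We may thus replace each Toeplitz factor by a circulant at cost $O(1)$. What remains are Riemann sums of uniformly Lipschitz functions, which differ from $n$ times their averages by $O(1)$. □

## B. The Fitted Experts

Set $\varepsilon=\sqrt{\ln N/s}$ and $\rho=\sqrt{8L/s}$. By (2), $\varepsilon=o(\rho)$ and $\rho=o(1)$.

Let $W$ be any interval of at least $2s$ times, and let $I$ be either $W$ or its subwindow $S$. Put $n=|I|$, and let $x$ be the data in $I$ minus the sample mean over $W$. Let $a_I$ be the fraction of post-change points in $I$, and write $b=a_W$. The entries of $\mu=\mathbb Ex$ equal $-b\Delta$ before the change and $(1-b)\Delta$ after it. Thus

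$$u_I:=\|\mu\|^2/n=\Delta^2(a_I-2a_Ib+b^2),\qquad u_W=\Delta^2b(1-b).\tag{4}$$

Define

$$q_I(\phi)=\tfrac1n x^TT_n(\phi)^{-1}x,\qquad \nu_I(\phi)=\langle f_{a_I}/\phi\rangle+\frac{u_I}{\phi(0)},\qquad \ell_I(\phi)=\langle\ln\phi\rangle+\nu_I(\phi).$$

When $\Delta=0$, we have $\ell_I=\ell_{a_I}$.

Choose $B$ so that $\langle f_a/\psi_\theta\rangle+u/\psi_\theta(0)\in[2/B,B/2]$ for all $a\in[0,1]$, $u\in[0,\Delta^2]$ and $\theta\in\Theta$. The set $\mathcal K=\{c\psi_\theta:1/B\le c\le B,\ \theta\in\Theta\}$ is compact in the supremum norm. Along the ray $c\psi_\theta$, the function $\ell_I$ is minimized at $c=\nu_I(\psi_\theta)$. So $\mathcal K$ contains all minimizers of $\ell_I$, and likewise those of $\ell_a$. Since $z-\ln z$ is uniquely minimized at $z=1$, these include $f$, $g$ and, under (B), every $\chi_a$.

**Lemma B.1.** *Uniformly over $\phi\in\mathcal K$, we have $\mathbb Eq_I(\phi)=\nu_I(\phi)+O(1/n)$.*

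*Proof.* Write $T=T_n(\phi)$. The covariance of the whole series has norm at most $2\max\{\|f\|_\infty,\|g\|_\infty\}$, since it is positive semidefinite with two Toeplitz diagonal blocks. Centering changes the covariance on $W$ by a matrix of rank at most two and bounded norm. Hence $\Gamma=\operatorname{Cov}(x)$ has bounded norm, and $\|\Gamma-\Sigma\|_1=O(1)$, where $\Sigma$ is the covariance of the uncentered data on $I$.

Obtain $\tilde T$ from $T$ by deleting the entries that link pre-change and post-change times. Their absolute sum is at most $\|\phi\|_*$, so $\|T^{-1}-\tilde T^{-1}\|_1=O(1)$. Applying Lemma A.2 to each block gives

$$\operatorname{Tr}(T^{-1}\Gamma)=\operatorname{Tr}(\tilde T^{-1}\Sigma)+O(1)=n\langle f_{a_I}/\phi\rangle+O(1).$$

Next, extend $\mu$ by zero outside $I$. It has at most three jumps, each of size at most $|\Delta|$. So the entries of $e=T\mu-\phi(0)\mu$ have absolute sum at most $3|\Delta|\,\|\phi\|_*$. Using $T^{-1}\mu=(\mu-T^{-1}e)/\phi(0)$ twice,

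$$\mu^TT^{-1}\mu=\frac{\|\mu\|^2}{\phi(0)}-\frac{e^T\mu-e^TT^{-1}e}{\phi(0)^2}=\frac{nu_I}{\phi(0)}+O(1).$$

Adding the two displays proves the claim. □

**Lemma B.2.** *With probability at least $1-1/N$, the following hold for all $W$ and $I$ simultaneously.*

1. *$\hat\phi_I\in\mathcal K$, $\ q_I(\hat\phi_I)=1$, and $\nu_I(\hat\phi_I)=1+O(\varepsilon)$.*
2. *$\ell_I(\hat\phi_I)\le\min_{\mathcal F}\ell_I+O(\varepsilon)$.*
3. *If $\chi\in\mathcal K$, and $h$ satisfies $\langle h/\phi\rangle=\langle f_{a_I}/\phi\rangle$ for all $\phi\in\mathcal F$, then*
$$\|\hat\phi_I-\chi\|_2\le C\big(\|h-\chi\|_2+\sqrt{u_I}+\varepsilon\big).$$

*Proof.* Let $Z=q_I-\nu_I$. We first show that, for all $\phi,\chi\in\mathcal K$,

$$|Z(\phi)|\le C\varepsilon,\qquad |Z(\phi)-Z(\chi)|\le C\varepsilon\big(\|\phi-\chi\|_2+\sqrt{u_I}+\varepsilon\big).\tag{5}$$

The set $\mathcal K$ has a $1/N$-net in the supremum norm of size $O(N^{p+1})$, and there are $O(N^2)$ pairs $(W,I)$. Apply Lemma A.1 with $z=C\ln N$ to the identity matrix, to $T_n(\phi)^{-1}$, and to

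$$Q=T_n(\phi)^{-1}-T_n(\chi)^{-1}=T_n(\phi)^{-1}T_n(\chi-\phi)T_n(\chi)^{-1},$$

for $\phi,\chi$ in the net. Here $\|Q\|\le C$ and $\|Q\|_F\le C\sqrt n\,\|\phi-\chi\|_2$. A union bound and Lemma B.1 give (5) on the net, together with $\|x\|^2\le Cn$, with probability at least $1-1/N$. The bound on $\|x\|$ makes $Z$ Lipschitz in the supremum norm. Since $1/N\le\varepsilon^2$, (5) extends to $\mathcal K$.

The fit minimizes $J(\phi)=\frac1n\ln\det T_n(\phi)+q_I(\phi)$. Along the ray $c\psi_\theta$, the minimum is at $c=q_I(\psi_\theta)$, where $q_I(c\psi_\theta)=1$. By (5), this $c$ lies in $[1/B,B]$. This proves part 1. By Lemma A.2, $J=\ell_I+Z+O(1/n)$ on $\mathcal K$, which gives part 2.

For part 3, write $\phi=\hat\phi_I$ and $\zeta=\|\phi-\chi\|_2$. Then

$$\ell_I(\phi)-\ell_I(\chi)=\Big\langle\frac\chi\phi-1-\ln\frac\chi\phi\Big\rangle+\Big\langle(h-\chi)\Big(\frac1\phi-\frac1\chi\Big)\Big\rangle+\frac{u_I}{\phi(0)}-\frac{u_I}{\chi(0)}.$$

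The right side is at least $c_1\zeta^2-C\zeta\|h-\chi\|_2-Cu_I$. Since $J(\phi)\le J(\chi)$, the left side is at most $C\varepsilon(\zeta+\sqrt{u_I}+\varepsilon)$ by (5). Solving this quadratic inequality for $\zeta$ finishes the proof. □

From now on we work on the event of Lemma B.2. It covers every interval, including those that the algorithm selects after a reset. Define

$$G=\langle\hat\phi_W/\hat\phi_S\rangle-1.$$

**Lemma B.3.** *The test (1) fires if and only if $G\ge\rho\,(\|\hat\phi_W/\hat\phi_S\|_2+o(1))$. This threshold lies between $c_1\rho$ and $C\rho$. The same holds for the two-sided variant with $|G|$ in place of $G$.*

*Proof.* By Lemma B.2(1), $x_S^TV_{new}^{-1}x_S=s$. So the first condition in (1) reads $\operatorname{Tr}A_0-s\ge\mathcal C(A_0)$.

The eigenvalues $\lambda_i$ of $A_0$ lie in $[1/C,C]$. Since $L=o(s)$, the maximum defining $\mathcal C(A_0)$ is attained by its first term. Lemma A.2 now gives

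$$\operatorname{Tr}A_0-s=sG+O(1),\qquad \mathcal C(A_0)=s\rho\,(\|\hat\phi_W/\hat\phi_S\|_2+o(1)),$$

where $s\rho\to\infty$.

The eigenvalues of $A_1$ are $\lambda_i/(1+\lambda_i)$. Hence $\operatorname{Tr}A_0-\operatorname{Tr}A_1\ge c_1s$, while $\mathcal C(A_0)+\mathcal C(A_1)=o(s)$. The second condition in (1) is therefore always met. □

The next lemma is the core of the argument. Let $a=a_S$, and define

$$d(\phi)=\langle(g-f)/\phi\rangle+\Delta^2/\phi(0).$$

**Lemma B.4.** *If $W$ lies on one side of the change, then $G=O(\varepsilon)$ and neither test fires. For every $W$,*

$$G=-a\,d(\hat\phi_S)+O\big(b+|\Delta|\sqrt b+\varepsilon\big),\tag{6}$$

$$\ln(1+G)\ge\min_{\mathcal F}\ell_W-\min_{\mathcal F}\ell_S-O(\varepsilon).\tag{7}$$

*If $\Delta=0$ and (B) holds, then also*

$$G=-(a-b)\,d(\hat\phi_S)+O(\varepsilon).\tag{8}$$

*Proof.* If $W$ lies on one side of the change, then $u_W=u_S=0$. By Lemma B.2(3), both fits are within $O(\varepsilon)$ of the true density in $\|\cdot\|_2$. So $G=O(\varepsilon)=o(\rho)$.

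In general, (4) gives $u_S=a\Delta^2+O(\Delta^2b)$. Lemma B.2(1) then reads

$$\langle f/\hat\phi_S\rangle-1=-a\,d(\hat\phi_S)+O(\Delta^2b+\varepsilon).\tag{9}$$

Lemma B.2(3), with $h=f_b$ and $\chi=f$, gives $\|\hat\phi_W-f\|_2=O(b+|\Delta|\sqrt b+\varepsilon)$. Together with (9), this proves (6).

Under (B), take $h=\chi=\chi_b$ instead. Then $G=\langle\chi_b/\hat\phi_S\rangle-1+O(\varepsilon)$. Since $\langle\chi_b/\hat\phi_S\rangle=\langle f/\hat\phi_S\rangle+b\,d(\hat\phi_S)$, equation (8) follows from (9).

Finally, parts 1 and 2 of Lemma B.2 give $\langle\ln\hat\phi_I\rangle=\min\ell_I-1+O(\varepsilon)$. Jensen's inequality gives $\ln(1+G)\ge\langle\ln\hat\phi_W\rangle-\langle\ln\hat\phi_S\rangle$, which proves (7). □

## C. The Least Favorable Prior

In this section $\Delta=0$, so that $\ell_{a'}(\phi)=\ell_a(\phi)+(a'-a)d(\phi)$.

**Lemma C.1.**

1. *If $\phi$ minimizes $\ell_a$, then $d(\phi)>0$ for $a<a_-$, and $d(\phi)<0$ for $a>a_+$.*
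2. *Let $E\subset[0,1]$ be compact. Suppose that $d(\phi)>0$ for every minimizer $\phi$ of $\ell_a$ with $a\in E$. Then there is $\kappa_0>0$ such that $d(\phi)\ge\kappa_0$ whenever $a\in E$, $\phi\in\mathcal K$ and $\ell_a(\phi)\le H(a)+\kappa_0$. The same holds for $-d$.*
3. *If $\alpha<1$ then $a_-=1$, and if $\alpha>1$ then $a_+<1$. If $\beta<1$ then $a_+=0$, and if $\beta>1$ then $a_->0$.*
4. *For the pair $(f,cg)$, we have $a_-=a_+$ for all but countably many $c>0$.*

*Proof.* If $\phi$ minimizes $\ell_a$, then

$$H(a')\le H(a)+(a'-a)\,d(\phi)\qquad\text{for all }a'\in[0,1].\tag{10}$$

Taking $a'$ to be a maximizer of $H$ proves part 1.

If part 2 failed, compactness of $E\times\mathcal K$ would give a limit point $(a,\phi)$ with $\ell_a(\phi)=H(a)$ and $d(\phi)\le0$. This contradicts the hypothesis.

For part 3, the unique minimizer of $\ell_1$ is $g$, and $d(g)=1-\alpha$. If $\alpha<1$, then (10) at $a=1$ shows that $1$ is the unique maximizer. If $\alpha>1$, note that minimizers of $\ell_a$ converge to $g$ as $a\to1$, by compactness. They thus have $d<0$ for $a<1$ close to $1$, and (10) gives $H(1)<H(a)$. The claims about $\beta$ follow by symmetry.

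For part 4, let $P(z)=\min_\phi[\operatorname{err}(f,\phi)+z\operatorname{err}(g,\phi)]$. By (3), the pair $(f,cg)$ has $e^{H(a)-1}=(1-a)P\big(ca/(1-a)\big)$ for $a<1$. If this is constant on a nondegenerate interval, then $P(z)$ is a positive multiple of $1+z/c$ on some open interval. Such open intervals are disjoint for different $c$, so there are only countably many. □

## D. Proofs of the Detection Results

Until the first alarm, the window at time $\tau+t$ is $\{1,\dots,\tau+t\}$. By Lemma B.4, there is no alarm for $t\le0$. For $t>0$,

$$a=\min\{t/s,1\},\qquad b=t/(\tau+t)\le a.$$

Suppose that $t\le s$. Then $b\le as/\tau$, so $b\le a/2$ always, and $b=o(a)$ under (A). If $\tau\ge s^{3/2}$, then also $\sqrt b\le(as^{-1/2})^{1/2}=o(a+\rho)$, because $s^{-1/2}=o(\rho)$. Under the hypotheses of each result below, (6) or (8) therefore yields

$$G=-\gamma\,a\,d(\hat\phi_S)+o(a+\rho)\qquad(0<t\le s).\tag{11}$$

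Here $\gamma=1$ when we use (6), and $\gamma=1-b/a\in[1/2,1]$ when we use (8).

*Proof of Theorem 3.2.* The claims about $a_\pm$ are Lemma C.1(3). By Lemma B.2(2), $\ell_a(\hat\phi_S)\le H(a)+o(1)$, so Lemma C.1(2) applies to $\hat\phi_S$.

Let $\alpha>1$, and fix $0<\eta<1-a_+$. For $a\in[0,a_--\eta]$, we have $d(\hat\phi_S)\ge\kappa_0$. Then (11) gives $G\le o(\rho)$, and Lemma B.3 excludes an alarm. For $a\in[a_++\eta,1]$, we have $d(\hat\phi_S)\le-\kappa_0$. At $t=\lceil(a_++\eta)s\rceil$, (11) gives $G\ge\kappa_0\eta/2-o(1)>C\rho$. So the first alarm has occurred by this time. As $\eta$ is arbitrary, case 1 follows.

Let $\alpha<1$. Then $a_-=1$ and $d(g)>0$, so Lemma C.1(2) applies with $E=[0,1]$. Thus $d(\hat\phi_S)\ge\kappa_0$ at all times.

Under (B), equation (8) gives $G\le O(\varepsilon)$ for every $t$, and there is no alarm. Under (A), equation (11) excludes alarms for $t\le s$. For $s<t\le\kappa\tau$, we have $a=1$ and $b\le\kappa$. Then (6) gives $G\le-\kappa_0+C\kappa+o(1)$, which is negative for small $\kappa$. □

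*Proof of Theorem 3.4.* By Theorem 3.2, $0<D<s$ and $H(D/s)=\max H-o(1)$. After the first alarm, the next test takes place at time $\tau+D+s\le N$, on a window of $2s$ points. There, $a=1$ and $b=(1+D/s)/2$. By concavity,

$$H(b)-H(1)\ge\tfrac12\big(H(D/s)-H(1)\big)=\tfrac12\big(\max H-H(1)\big)-o(1).$$

This is bounded away from zero, because $a_+<1$. By (7) and Lemma B.3, the test fires. Every later window starts at $\tau+D+1$ and contains only post-change points. By Lemma B.4, there are no further alarms. □

*Proof of Theorem 3.6.* Here $d(\phi)=\Delta^2/\phi(0)\ge\kappa_0>0$ on $\mathcal K$. So (11) excludes alarms for $t\le s$. For $s<t\le\kappa\tau$ with $\kappa\le 1$, equation (6) gives $G\le-\kappa_0+C\sqrt\kappa+o(1)$. This is negative for small $\kappa$, which proves the lower bound.

For the upper bound, fix $\eta\in(0,1)$ and take $t=\lceil(1+\eta)\tau\rceil$. Then $a=1$, and $b\to(1+\eta)/(2+\eta)\in(1/2,1)$. By (4),

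$$\ell_W(\phi)-\ell_S(\phi)=\frac{u_W-u_S}{\phi(0)}=\frac{\Delta^2(1-b)(2b-1)}{\phi(0)}.$$

This is positive and bounded away from zero on $\mathcal K$. By (7), the first alarm has occurred by this time. □

*Proof of Proposition 3.8.* For $a\le2\rho/|d_0|$, Lemma B.2(3) shows that both fits converge to $f$ in $\|\cdot\|_2$. Since $\mathcal K$ is compact, they also converge uniformly. Hence $d(\hat\phi_S)=d(f)+o(1)=d_0+o(1)$, and the threshold in Lemma B.3 is $\rho(1+o(1))$.

By (11) with $\gamma=1$, we have $|G|=a|d_0|+o(\rho)$. The first alarm thus occurs at $a=(1+o(1))\rho/|d_0|$, which is the stated delay. All later windows contain only post-change points, so they raise no alarm. □

## E. Results for Specific Kernels

*Proof of Proposition 3.5.* Part 1 follows from $\langle\ln(f/g)\rangle<\alpha-1$, and part 2 is immediate.

For part 3, set $z=1/(2l^2)$ and $q=e^{-z}$. By the Jacobi triple product,

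$$k_l(\omega)=\sum_jq^{j^2}e^{ij\omega}=\prod_{m\ge1}(1-q^{2m})(1+2q^{2m-1}\cos\omega+q^{4m-2}).$$

So $k_l>0$, and $k_l'<0$ on $(0,\pi)$. Write $f=\sigma_f^2+v_fk_{l_f}$ and $g=\sigma_g^2+v_gk_{l_g}$. Then $h=1/g$ has $h'>0$ on $(0,\pi)$.

Since $\partial_zk_l=k_l''$, integration by parts gives $\partial_z\langle k_lh\rangle=-\langle k_l'h'\rangle>0$. Thus $\langle k_lh\rangle$ is strictly decreasing in $l$, and

$$\alpha=\sigma_f^2\langle h\rangle+v_f\langle k_{l_f}h\rangle<\sigma_g^2\langle h\rangle+v_g\langle k_{l_g}h\rangle=1.$$

The inequality is strict because at least one hyperparameter changes. □

*Proof of Proposition 3.7.* Put $k_0=1$. Since $K$ and $K'$ decay exponentially, the subfamily with $l\in[0,\bar l\,]$ satisfies Assumption 2.1 for every finite $\bar l$. It suffices to show that, for large $\bar l$, removing this restriction changes neither $H$ nor any fit. We do so by comparing both parts of the family with white noise.

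*Bounded lengthscales beat white noise.* After minimization over the amplitude, the value of $\ell_a$ at the shape $1+rk_l$ is

$$1+\langle\ln(1+rk_l)\rangle+\ln\langle f_a/(1+rk_l)\rangle.\tag{12}$$

At $r=0$, this equals $1+\ln\langle f_a\rangle$. For $l=1$, its derivative at $r=0$ is $-\sum_{j\ne0}K(j)(f_a)_j/\langle f_a\rangle<0$. By continuity and compactness in $a$, there is $\eta>0$ such that the restricted minimum of $\ell_a$ is at most $1+\ln\langle f_a\rangle-2\eta$, for all $a$ and all $\bar l\ge1$. By (5) and Lemma A.2, the restricted minimum of the exact objective $J$ obeys the same bound up to $o(1)$, with $a=a_I$.

*Long lengthscales gain almost nothing.* The derivative $K'$ has finite total variation $V$. Hence

$$|1-e^{i\omega}|^2k_l(\omega)\le\sum_j\Big|K\Big(\frac{j+1}l\Big)-2K\Big(\frac jl\Big)+K\Big(\frac{j-1}l\Big)\Big|\le\frac Vl.\tag{13}$$

By dominated convergence, (12) is at least $1+\ln\langle f_a\rangle-\eta$ for large $l$, uniformly in $a$ and $r\le R$. So $H$ is unchanged.

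For the fits, split $I$ into consecutive blocks of a fixed length $m$, the last possibly shorter. Let $P$ be the projection onto vectors that are constant on each block, and set $v=x-Px$. By Lemmas A.1 and B.1 and a union bound, with probability tending to one,

$$\|x\|^2/n=\langle f_a\rangle+o(1),\qquad\|Px\|^2/n\le C/m+o(1)$$

for all $(W,I)$, where $C$ does not depend on $m$.

The partial sums $w_j=\sum_{i\le j}v_i$ vanish at the end of each block, so $\|w\|\le m\|v\|$. Since $v_j=w_j-w_{j-1}$, Parseval's identity and (13) give $v^TT_n(k_l)v\le m^2V\|v\|^2/l$. With $T=T_n(1+rk_l)$, it follows that

$$x^TT^{-1}x\ge2v^Tx-v^TTv\ge\big(\|x\|^2-\|Px\|^2\big)\big(1-Rm^2V/l\big).$$

Also $\ln\det T\ge0$. Hence the minimum of $J$ over the amplitude is at least $1+\ln(x^TT^{-1}x/n)$. Choosing first $m$ and then $\bar l$ large makes this at least $1+\ln\langle f_a\rangle-\eta$ for all $l>\bar l$. No such lengthscale can be optimal. □
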